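# The turnpike property in maximum hands-off control of linear systems beyond normality and hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximum hands-off control of a controllable linear time-invariant system between fixed endpoints over a long horizon. First, a condition on the endpoints is shown to be sufficient for the turnpike property for every system matrix. It is also necessary when the eigenvalues on the imaginary axis, if any, are nonzero and semisimple. For a hyperbolic matrix, it says only that the initial state can be steered to the origin and the terminal state can be reached from it. Next, for all such endpoints and every nonsingular matrix, the center subspace is shown to act as a turnpike. In the semisimple case, the state drifts along this subspace with asymptotically constant velocity in a rotating frame, provided that the frequencies are commensurate or satisfy a Diophantine condition. For one input and rationally independent frequencies, that condition is necessary for this behavior to hold uniformly on compact sets of endpoints.

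## I. Introduction

In many control systems an actuator consumes resources whenever it is switched on, so the length of time for which it is used is a natural cost. The maximum hands-off control of Nagahara, Quevedo and Nešić [1] minimizes this time under a bound on the input. It coincides with the minimum fuel, or $L^1$ optimal, control [2] under a normality condition. The relation between the two problems without normality is described in [3].

Over long horizons, optimal trajectories often stay near a steady state except for two transients. This is the turnpike phenomenon [4], [5]. Sakamoto and Nagahara [6] established it for the maximum hands-off control of $\dot x=Ax+Bu$ by the invariant manifold method (see also [7]). Their theorem assumes that the system is controllable from each single input, that $A$ is hyperbolic, and that the initial and terminal states lie in the stable and unstable subspaces of $A$. These endpoints form an $n$-dimensional subspace of $\mathbb R^{2n}$, and the two limiting transients are free motions.

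Several other works concern related problems. Agrachev and Kazandjian [8] study existence, uniqueness and structure in $L^1$ optimal stabilization on finite and infinite horizons. Sparse stabilizing controls are known to switch off in finite time for certain parabolic equations [9] and discrete-time linear systems [10], and the same mechanism appears in our hyperbolic case. Turnpike results with nonsmooth tracking or regularization terms are given in [11], [12]. Sun and Yuan [13] characterize the initial states that admit a turnpike when the cost is strongly convex. Trélat [14] obtains a moving turnpike with a remainder of order $1/T$ for smooth nondegenerate problems. For impulsive controls, Ovseevich [15] shows that the limit shapes of reachable sets form a torus determined by the imaginary eigenvalues. To our knowledge, these results do not determine when the two-point hands-off problem, whose cost does not contain the state, has a turnpike.

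In this paper we assume that $(A,B)$ is controllable and prove the following.

1. A matching condition on the endpoints implies the turnpike property, with exponential estimates, for every $A$. It is also necessary if the eigenvalues on the imaginary axis are nonzero and semisimple (Theorem 4.3). The endpoints of [6] always satisfy it.
2. For hyperbolic $A$, the conclusion of [6] holds exactly when the initial state can be steered to the origin and the terminal state can be reached from it. These pairs form an open set. For any other $A$, the set of pairs with the turnpike property has empty interior (Theorem 4.4).
3. For nonsingular $A$ and all pairs in that open set, the center subspace is a turnpike up to an algebraic remainder. Jordan blocks are allowed (Theorem 4.5).
4. If, in addition, the imaginary eigenvalues are semisimple, the motion along this subspace is asymptotically a uniform drift for commensurate frequencies and for almost all frequency vectors. For one input and rationally independent frequencies, we find the exact arithmetic condition for this to hold locally uniformly in the endpoints (Theorem 4.7).

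The $\lambda$-lemma used in [6] needs hyperbolicity. We replace it by convex duality and estimates for exponential polynomials.

In §II we bound the costate independently of the horizon, and §III recalls the relation between $L^1$ optimal and maximum hands-off controls. The turnpike theorems are proved in §IV and illustrated in §V.

## II. Uniform bounds for $L^1$ optimal control

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u=(u^1,\dots,u^m)^\top,\quad B=[b_1\ \cdots\ b_m].\tag{1}$$
A control is *admissible* if it is measurable and $|u^j(t)|\le1$ for all $j$. Controls that agree almost everywhere are identified. We write $|u|=\sum_j|u^j|$ and $\|u\|_{L^1}=\int|u|\,dt$. Other vectors carry the Euclidean norm, and $\mu$ is the Lebesgue measure. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is controllable.

Let $\mathscr L^-,\mathscr L^0,\mathscr L^+$ be the spectral subspaces of $A$ for the eigenvalues with negative, zero and positive real part. Let $P_-,P_0,P_+$ be the spectral projections, and put $\mathscr L^{0\pm}=\mathscr L^0\oplus\mathscr L^\pm$. The matrix $A$ is *hyperbolic* if $P_0=0$.

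Let $0<a<|\operatorname{Re}\lambda|$ for all eigenvalues $\lambda$ off the imaginary axis. By variation of constants, a solution of (1) on $[0,T]$ with any integrable input satisfies
$$\big|(I-P_0)x(t)-e^{At}P_-x(0)-e^{A(t-T)}P_+x(T)\big|\le K\int_0^Te^{-a|t-s|}|u(s)|\,ds,\tag{2}$$
$$e^{-At}P_0x(t)=P_0x(0)+\int_0^te^{-As}P_0Bu(s)\,ds.\tag{3}$$

Let $\mathscr C$ be the set of states that admissible controls can steer to the origin in finite time, and $\mathscr R$ the set of states they can reach from the origin. Under Assumption 1 both sets are open, $\mathscr C\supset\mathscr L^{0-}$ and $\mathscr R\supset\mathscr L^{0+}$ (see, e.g., [16, §3.6]). The transfer times are bounded on compact subsets, since a neighborhood of the origin can be joined to the origin in unit time in both directions.

Below, $K,a,\gamma$ are positive constants that depend only on $A$, $B$ and the endpoints, or the compact set of endpoints, under consideration. From line to line $K$ may increase and $a,\gamma$ may decrease. We put
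$$e_T(t)=e^{-at}+e^{-a(T-t)}.$$

**Problem 1.** Given $T,x_0,x_f$, minimize $\|u\|_{L^1}$ over the admissible controls for which $x(0)=x_0$ and $x(T)=x_f$.

A *costate* is a solution of $\dot p=-A^\top p$, and $\sigma=B^\top p$ is its *switching function*. Along any solution of (1),
$$\frac{d}{dt}\,p^\top x=\sigma^\top u.\tag{4}$$
The dead-zone function $\mathrm{dz}(s)$ is the set of minimizers of $|v|-sv$ over $v\in[-1,1]$. It equals $0$ for $|s|<1$ and $\operatorname{sgn}s$ for $|s|>1$, and it acts on vectors componentwise. An *extremal* is a triple $(x,p,u)$ that satisfies (1), the costate equation, and $u\in\mathrm{dz}(B^\top p)$ a.e.

For scalars $u\in\mathrm{dz}(s)$ and $|v|\le1$, checking the cases $|s|<1$, $|s|=1$ and $|s|>1$ gives
$$(|v|-sv)-(|u|-su)\ge\big||s|-1\big|\,|v-u|.$$
Hence, by (4), an extremal $(x,p,u)$ and a trajectory $y$ of an admissible control $v$ on $[0,T]$ satisfy
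$$\|v\|_{L^1}-\|u\|_{L^1}-\big[p^\top(y-x)\big]_0^T\ \ge\ \sum_j\int_0^T\big||\sigma_j|-1\big|\,|v^j-u^j|\,dt.\tag{5}$$
In particular, an extremal is optimal between its own endpoints. It is the only optimal solution if $|\sigma_j|\ne1$ a.e. for all $j$.

**Theorem 2.1.** *Let $\mathscr K\subset\mathscr C\times\mathscr R$ be compact. For all large $T$ and all $(x_0,x_f)\in\mathscr K$, Problem 1 has a solution. There is a costate $p_T$ such that every solution $u_T$ satisfies $u_T\in\mathrm{dz}(B^\top p_T)$ a.e., and*
$$\|u_T\|_{L^1}+\max_{[0,T]}|p_T|\le K.$$

*Proof.* (Step 1) Let $V_T(x_0,x_f)\in[0,\infty]$ be the value of Problem 1. It is convex on $\mathbb R^{2n}$. When finite it is attained, by weak compactness [6, Theorem 2.1].

Choose $r>0$ such that the closed $r$-neighborhood of $\mathscr K$ lies in $\mathscr C\times\mathscr R$. Steering to the origin, waiting there and then leaving shows that $V_T\le M$ on this neighborhood for all large $T$, with $M$ independent of $T$. Thus $V_T$ has a subgradient $(g_0,g_f)$ at $(x_0,x_f)$, of norm at most $M/r$.

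Since $V_T(x_0+\xi,x_f+e^{AT}\xi)$ does not depend on $\xi$, we have $g_0=-e^{A^\top T}g_f$. The costate $p_T(t)=e^{A^\top(T-t)}g_f$ therefore satisfies $|p_T(0)|,|p_T(T)|\le M/r$.

(Step 2) Put $\sigma=B^\top p_T$. For an admissible $v$ with trajectory $y$ starting at $x_0$,
$$\|v\|_{L^1}\ge V_T(x_0,y(T))\ge\|u_T\|_{L^1}+g_f^\top(y(T)-x_f)=\|u_T\|_{L^1}+\int_0^T\sigma^\top(v-u_T)\,dt.$$
So $u_T$ minimizes $\int(|v|-\sigma^\top v)\,dt$ among all admissible controls, which means that $u_T\in\mathrm{dz}(\sigma)$ a.e.

(Step 3) It follows that $\sigma_ju_T^j\ge0$ and $|\sigma_j|\le1+\sigma_ju_T^j$. By (4) and Step 1, $\int_0^T\sigma^\top u_T\,dt\le K$. Hence $\int_J|\sigma|\,dt\le K$ for every unit interval $J\subset[0,T]$. By controllability, $p\mapsto\int_0^1|B^\top p|\,dt$ is a norm on the space of costates. This space is finite-dimensional and translation invariant, so $|p_T|\le K$ on $J$. ∎

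Split $B^\top p_T=\sigma^{\rm c}+\sigma^{\rm h}$, where $\sigma^{\rm c}=B^\top P_0^\top p_T$. We have $P_+^\top p_T(t)=(e^{-At}P_+)^\top p_T(0)$ and $P_-^\top p_T(t)=(e^{A(T-t)}P_-)^\top p_T(T)$. Therefore
$$|\sigma^{\rm h}(t)|\le Ke_T(t)\quad\text{for }t\in[0,T].\tag{6}$$

## III. Existence of maximum hands-off control without normality

**Problem 2 (Maximum hands-off control).** Under the constraints of Problem 1, minimize
$$\|u\|_{L^0}=\sum_j\mu\{t:u^j(t)\ne0\}.$$

For $m=1$ this cost is $\mu(\operatorname{supp}u)$. For $m>1$ it is the cost of [1] with equal weights, which is the one that leads to the dead-zone controls used in [6]. The support of the whole vector is discussed in Remark 4.1.

The next fact is essentially known [3], [17]. We include the short proof.

**Proposition 3.1.** *If Problem 1 has a solution, so does Problem 2. The solutions of Problem 2 are exactly the solutions of Problem 1 with values in $\{0,\pm1\}^m$.*

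*Proof.* Lyapunov's convexity theorem states that, for an integrable vector function $f$ on $D\subset\mathbb R$ and a measurable $\alpha:D\to[0,1]$, there is $D'\subset D$ with $\int_{D'}f=\int_D\alpha f$. Let $u$ solve Problem 1. Apply the theorem on each of the sets $\{u^j>0\}$ and $\{u^j<0\}$, with $f=(e^{-At}b_j,1)$ and $\alpha=|u^j|$. This gives a $\{0,\pm1\}^m$-valued control with the same endpoints and the same $L^1$ norm.

Every admissible $v$ satisfies $\|v\|_{L^1}\le\|v\|_{L^0}$, with equality exactly when $v$ is $\{0,\pm1\}^m$-valued. Both claims follow. ∎

Thus Theorem 2.1 applies to every maximum hands-off control. From now on $u_T$ denotes such a control, extended by zero, and $x_T$ its trajectory. The total time for which the inputs are on during $[t,t+1]$ is
$$w_T(t)=\int_t^{t+1}|u_T(s)|\,ds.$$

## IV. Turnpike phenomena in maximum hands-off control

A pair $(x_0,x_f)$ has the *turnpike property* if Problem 2 is solvable for all $T\ge T_0$, for some $T_0$, and if for each $\varepsilon>0$ there is $\eta_\varepsilon$ such that
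$$\mu\{t\in[0,T]:|u_T(t)|+|x_T(t)|>\varepsilon\}\le\eta_\varepsilon$$
for all $T\ge T_0$ and all solutions $u_T$. We shall use two consequences of this property.

**(F1)** We have $(x_0,x_f)\in\mathscr C\times\mathscr R$. Indeed, for large $T$ the trajectory visits $\mathscr C\cap\mathscr R$, which is a neighborhood of the origin.

**(F2)** If $T_k\to\infty$ and $x_{T_k}$ converges locally uniformly on $[0,\infty)$ to an admissible trajectory $y$, then $y(t)\to0$ as $t\to\infty$. Indeed, Fatou's lemma gives $\mu\{|y|>\varepsilon\}\le\eta_\varepsilon$. Since $|\dot y|\le K(1+|y|)$, each time at which $|y|\ge2\varepsilon$ is followed by an interval of fixed length on which $|y|>\varepsilon$. Such times therefore form a bounded set. The same holds for limits of $x_{T_k}(T_k+\cdot)$ as $t\to-\infty$.

### A. Review of estimates for exponential polynomials

The Turán–Nazarov inequality [18] states the following. If $f(t)=\sum_{k=0}^nc_ke^{\lambda_kt}$ with $c_k,\lambda_k\in\mathbb C$, and $E\subset[0,1]$ has positive measure, then
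$$\max_{[0,1]}|f|\le e^{\max_k|\operatorname{Re}\lambda_k|}\big(C/\mu(E)\big)^n\sup_E|f|,$$
where $C$ is an absolute constant. By perturbing multiple characteristic roots, it extends to all solutions of linear differential equations of order $n+1$ with constant coefficients.

Call a costate *regular* if it takes values in the range of $(A^\top)^n$, that is, if it has no component for the eigenvalue $0$. When $A$ is nonsingular, every costate is regular.

**Proposition 4.1.** *Let $\sigma$ be the switching function of a regular costate, and $J$ an interval of length at most $1$. With $K$ depending only on $A,B$,*
$$\mu\{t\in J:\big||\sigma_j(t)|-1\big|\le\delta\}\le K\delta^{1/n}\quad\text{for all }\delta>0.\tag{7}$$
*Moreover, if $u\in\mathrm{dz}(\sigma)$ and $\tilde u\in\mathrm{dz}(\tilde\sigma)$ for some continuous $\tilde\sigma$, then*
$$\int_J|u-\tilde u|\,dt\le K\sup_J|\sigma-\tilde\sigma|^{1/n}.\tag{8}$$

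*Proof.* For (7), we may take $J=[0,1]$ by translation. The functions $\sigma_j$ arising from regular costates form a finite-dimensional space that does not contain the constant $1$. Hence $\max_J|\sigma_j\mp1|\ge c>0$ uniformly. The functions $\sigma_j\mp1$ solve a fixed equation of order $n+1$, so the Turán–Nazarov inequality gives (7).

If $u^j(t)\ne\tilde u^j(t)$, then $\big||\sigma_j(t)|-1\big|\le|\sigma_j(t)-\tilde\sigma_j(t)|$. Thus (8) follows from (7). ∎

In particular, a regular costate determines its control a.e., and this control takes values in $\{0,\pm1\}^m$.

The second tool is the usual pigeonhole bound for Bohr sets (cf. [19, §4.4]). Write $\langle\theta\rangle=\operatorname{dist}(\theta,2\pi\mathbb Z)$.

**Proposition 4.2.** *For $\omega\in\mathbb R^d$, $L>0$ and $r_1,\dots,r_d\in(0,1]$,*
$$\mu\{s\in[0,L]:\langle\omega_ls\rangle\le r_l\text{ for all }l\}\ge\tfrac12\,8^{-d}L\,r_1\cdots r_d.$$

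*Proof.* Divide $(\mathbb R/2\pi\mathbb Z)^d$ into at most $\prod_l(8/r_l)$ boxes with sides at most $r_l$. One box contains $\omega t$ for all $t$ in a set $D\subset[0,L]$ with $\mu(D)\ge L\prod_l(r_l/8)$. Fix $t_0\in D$. The numbers $|t-t_0|$, $t\in D$, lie in the set in question and cover a set of measure at least $\mu(D)/2$. ∎

### B. Turnpike analysis at the origin

Without hyperbolicity, the state can rest at the origin while the costate oscillates. Define
$$\Gamma=\Big\{q\in\bigoplus_{\omega>0}\ker\big((A^\top)^2+\omega^2I\big):\ |b_j^\top e^{-A^\top t}q|\le1\text{ for all }j\text{ and }t\Big\}.$$
This set contains $0$ and is invariant under $e^{-A^\top t}$. For $q\in\Gamma$, the triple $(0,e^{-A^\top t}q,0)$ is a bounded extremal.

For $q\in\Gamma$, let $S(q)$ be the set of points $x(0)$ of the extremals on $[0,\infty)$ such that
$$x(t)\to0,\qquad p(t)-e^{-A^\top t}q\to0\qquad\text{as }t\to\infty.$$
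Define $U(q)$ in the same way on $(-\infty,0]$, with $t\to-\infty$. For hyperbolic $A$ we have $\Gamma=\{0\}$, and $S(0)$, $U(0)$ are the projections of the stable and unstable manifolds of [6], [7] to the state space.

These sets can be written down. The condition on the costate in the definition of $S(q)$ means that $p(0)=q+P_+^\top\zeta$ for some $\zeta$. Such a costate is regular. Comparing it with $e^{-A^\top t}q$ in (8) shows that $\int_t^{t+1}|u|\,ds$ decays exponentially. So the solutions of (1) with
$$(P_0+P_+)x(t)=-\int_t^\infty e^{A(t-s)}(P_0+P_+)Bu(s)\,ds$$
decay exponentially. No other solution tends to zero, because $e^{At}\xi\to0$ only for $\xi\in\mathscr L^-$. The same argument applies backward in time, and we obtain
$$\begin{aligned}S(q)&=\mathscr L^-+\Big\{-\int_0^\infty e^{-At}(P_0+P_+)B\,\mathrm{dz}\big(B^\top e^{-A^\top t}(q+P_+^\top\zeta)\big)dt:\ \zeta\in\mathbb R^n\Big\},\\U(q)&=\mathscr L^++\Big\{\int_{-\infty}^0e^{-At}(P_0+P_-)B\,\mathrm{dz}\big(B^\top e^{-A^\top t}(q+P_-^\top\zeta)\big)dt:\ \zeta\in\mathbb R^n\Big\}.\end{aligned}\tag{9}$$

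**Assumption 2.** The eigenvalues of $A$ on the imaginary axis, if any, are nonzero and semisimple.

The main result is the following.

**Theorem 4.3.** *For $x_0,x_f\in\mathbb R^n$, consider the following statements.*

*(a) For every $\tau\in\mathbb R$ there is $q\in\Gamma$ with $x_0\in S(q)$ and $x_f\in U(e^{-A^\top\tau}q)$.*

*(b) For all large $T$, Problem 2 is solvable and every solution satisfies*
$$w_T(t)+|x_T(t)|\le K\big[e^{-at}+e^{-a(T-t)}\big]\quad\text{for }t\in[0,T].$$

*(c) The pair $(x_0,x_f)$ has the turnpike property.*

*For every $A$, (a) implies (b) and (b) implies (c). Under Assumption 2 the three statements are equivalent.*

*Suppose that (a) holds. Then there is a unique maximum hands-off control $u_{\rm in}$ on $[0,\infty)$ that drives $x_0$ asymptotically to the origin. There is also a unique one, $u_{\rm out}$, on $(-\infty,0]$ that leads asymptotically from the origin to $x_f$. With their trajectories $x_{\rm in},x_{\rm out}$, for all large $T$,*
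$$\|u_T-u_{\rm in}-u_{\rm out}(\cdot-T)\|_{L^1(0,T)}+\max_{[0,T]}|x_T-x_{\rm in}-x_{\rm out}(\cdot-T)|\le Ke^{-aT}.\tag{10}$$

*Proof.* (Step 1) Assume (a). We first treat the half-line problems. Let $(x_{\rm in},p_{\rm in},u_{\rm in})$ be an extremal which shows that $x_0\in S(q)$. Since $x_{\rm in}\to0$, we have $x_0\in\mathscr C$. Let $v$ be admissible on $[0,\infty)$, with a trajectory $y\to0$. As $p_{\rm in}$ is bounded and $u_{\rm in}$ is integrable, letting the horizon tend to infinity in (5) gives
$$\|v\|_{L^1}\ge\|u_{\rm in}\|_{L^1}-p_{\rm in}(0)^\top(y(0)-x_0)+\sum_j\int_0^\infty\big||b_j^\top p_{\rm in}|-1\big|\,|v^j-u_{\rm in}^j|\,dt.\tag{11}$$
Taking $y(0)=x_0$ shows that $u_{\rm in}$ is the unique $L^1$ optimal control. It takes values in $\{0,\pm1\}^m$, so it is also the unique maximum hands-off control. In particular, $u_{\rm in}$ and $x_{\rm in}$ do not depend on $q$.

All points of a small closed ball around $x_0$ can be steered to the origin with bounded cost. Letting $y(0)$ range over this ball in (11) gives $|p_{\rm in}(0)|\le K$, independently of $q$. Since $q=P_0^\top p_{\rm in}(0)$, we have $|e^{-A^\top t}q|\le K$ and
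$$|x_{\rm in}(t)|+\int_t^{t+1}|u_{\rm in}|\,ds+|p_{\rm in}(t)-e^{-A^\top t}q|\le Ke^{-at}\quad\text{for }t\ge0,\tag{12}$$
with constants independent of $q$. In the same way $x_f\in\mathscr R$, and the time-reversed statements hold for $(x_{\rm out},p_{\rm out},u_{\rm out})$.

(Step 2) We construct an extremal with almost the required endpoints. Given a large $T$, take $q$ from (a) with $\tau=T$, and set
$$\hat u=u_{\rm in}+u_{\rm out}(\cdot-T),\qquad\hat x=x_{\rm in}+x_{\rm out}(\cdot-T),$$
$$\tilde p(t)=p_{\rm in}(t)+p_{\rm out}(t-T)-e^{-A^\top t}q,\qquad\tilde\sigma=B^\top\tilde p,\qquad\tilde u=\mathrm{dz}(\tilde\sigma).$$
The costate $\tilde p$ is regular and bounded by $K$ on $[0,T]$. By the choice of $q$, it is within $Ke^{-aT}$ of $p_{\rm in}$ on $[0,T/2]$, and of $p_{\rm out}(\cdot-T)$ on $[T/2,T]$. Summing (8) over unit intervals and using (12) and its counterpart, we obtain
$$\|\tilde u-\hat u\|_{L^1(0,T)}+|\hat x(0)-x_0|+|\hat x(T)-x_f|\le Ke^{-aT}.$$

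Since $|e^{At}P_0|\le K(1+|t|)^n$, relations (2) and (3) show that, for $T\ge1$, any solution of (1) satisfies
$$\max_{[0,T]}|x|\le KT^n\big(|(P_-+P_0)x(0)|+|P_+x(T)|+\|u\|_{L^1}\big).\tag{13}$$
Let $\tilde x$ be the trajectory of $\tilde u$ with $(P_-+P_0)(\tilde x(0)-x_0)=0$ and $P_+(\tilde x(T)-x_f)=0$. Applying (13) to $\tilde x-\hat x$ shows that the endpoints of the extremal $(\tilde x,\tilde p,\tilde u)$ are within $Ke^{-aT}$ of $x_0$ and $x_f$.

(Step 3) By Theorem 2.1 and Proposition 3.1, Problem 2 is solvable for large $T$, and every solution belongs to an extremal $(x_T,p_T,u_T)$ with $|p_T|\le K$. Write (5) twice, exchanging the roles of the two extremals, and add the results:
$$\sum_j\int_0^T\big||\tilde\sigma_j|-1\big|\,|u_T^j-\tilde u^j|\,dt\le\big[(p_T-\tilde p)^\top(x_T-\tilde x)\big]_0^T\le Ke^{-aT}.$$
Treating separately the times at which $\big||\tilde\sigma_j|-1\big|\le\delta$, and using (7), gives
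$$\|u_T-\tilde u\|_{L^1}\le KT\delta^{1/n}+Ke^{-aT}/\delta.$$
With $\delta=e^{-aT/2}$, this proves the control estimate in (10). Applying (13) to $x_T-\hat x$ proves the state estimate. Statement (b) follows from (10), (12) and its counterpart.

Statement (b) implies (c). Indeed, $\mu\{u_T\ne0\}\le\sum_{k\ge0}w_T(k)\le K$, and $\{t\in[0,T]:Ke_T(t)>\varepsilon\}$ has measure bounded independently of $T$.

(Step 4) Assume (c) and Assumption 2, and fix $\tau$. All costates are now regular, and $e^{-A^\top t}P_0^\top$ is almost periodic. Choose $T_k\to\infty$ with
$$e^{-A^\top T_k}P_0^\top\to e^{-A^\top\tau}P_0^\top.$$
By (F1), Theorem 2.1 applies. Along a subsequence, $p_{T_k}\to p_{\rm in}$ and $p_{T_k}(T_k+\cdot)\to p_{\rm out}$ locally uniformly. The limits are costates, bounded on $[0,\infty)$ and $(-\infty,0]$ respectively.

Put $q=P_0^\top p_{\rm in}(0)$. The choice of $T_k$ gives $P_0^\top p_{\rm out}(0)=e^{-A^\top\tau}q$. Boundedness gives $P_-^\top p_{\rm in}=0$, so $p_{\rm in}(t)-e^{-A^\top t}q\to0$ as $t\to\infty$.

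By (8), $u_{T_k}\to u_{\rm in}:=\mathrm{dz}(B^\top p_{\rm in})$ locally in $L^1$. Hence $\|u_{\rm in}\|_{L^1(0,\infty)}\le K$, and $x_{T_k}$ converges locally uniformly to the trajectory of $u_{\rm in}$ from $x_0$. By (F2), this trajectory tends to zero.

Suppose that $|b_j^\top e^{-A^\top t}q|>1$ for some $j$ and $t$. By almost periodicity, $|b_j^\top p_{\rm in}|>1$ on infinitely many disjoint intervals of equal length in $[0,\infty)$. This contradicts the integrability of $u_{\rm in}$. Therefore $q\in\Gamma$ and $x_0\in S(q)$. The same argument at the terminal end gives $x_f\in U(e^{-A^\top\tau}q)$. ∎

We next determine how large the set of such pairs is.

**Theorem 4.4.** *Let $\mathscr T$ be the set of pairs with the turnpike property.*

*(i) For every $A$, all pairs in $\mathscr L^-\times\mathscr L^+$ satisfy (a), and so belong to $\mathscr T$.*

*(ii) If $A$ is hyperbolic, then $\mathscr T=\mathscr C\times\mathscr R$, and (10) holds for each pair in this set. For every compact $\mathscr K\subset\mathscr T$ there is $t_*$ such that, for all large $T$ and all pairs in $\mathscr K$, every maximum hands-off control vanishes on $[t_*,T-t_*]$ and satisfies*
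$$|u_T(t)|+|x_T(t)|\le K\big[e^{-at}+e^{-a(T-t)}\big]\quad\text{for a.e. }t\in[0,T].\tag{14}$$
*Here $a$ can be any positive number below $\min|\operatorname{Re}\lambda|$, the minimum being over the eigenvalues of $A$.*

*(iii) If $A$ is not hyperbolic, there is $\xi\ne0$ such that each line parallel to $(\xi,\xi)$ contains at most one point of $\mathscr T$. In particular, $\mathscr T$ has empty interior.*

*Proof.* (i) Take $q=\zeta=0$ in (9).

(ii) Here $\sigma^{\rm c}=0$. By (6), there is $t_*$ such that $|B^\top p_T|<1$ on $[t_*,T-t_*]$, so $u_T=0$ there. Together with (2), this gives (14) for any $a$ allowed in (2). Thus $\mathscr C\times\mathscr R\subset\mathscr T$, and (F1) is the reverse inclusion. Theorem 4.3 gives (10).

(iii) An eigenvalue on the imaginary axis provides a real $\xi\ne0$ and $\theta>0$ with $e^{A\theta}\xi=\xi$. Let $s\ne0$ and $T\in\theta\mathbb N$. The pairs $(x_0,x_f)$ and $(x_0+s\xi,x_f+s\xi)$ have the same feasible controls, and hence the same optimal controls. The corresponding trajectories differ by $se^{At}\xi$, whose norm is bounded below. So the two pairs cannot both lie in $\mathscr T$. ∎

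**Remark 4.1.**

1. Part (ii) contains the turnpike theorem of [6], and its set of endpoints cannot be enlarged. No rate above $\min|\operatorname{Re}\lambda|$ works for all pairs, since $x_{\rm in}=e^{At}x_0$ and $x_{\rm out}=e^{At}x_f$ on $\mathscr L^-\times\mathscr L^+$.
2. Without hyperbolicity, $w_T(t)$ in (b) cannot be replaced by $|u_T(t)|$; see Example 2.
3. Assumption 2 cannot simply be dropped from the implication (c) ⇒ (a). For the double integrator with $x_0=(-1/2,1)^\top$, $x_f=0$ and $T\ge1$, the only optimal control is $-1$ on $[0,1]$ and $0$ afterward. So (c) holds, while $\Gamma=\{0\}$ and $S(0)=\{0\}$.
4. Parts (ii) and (iii), apart from (10), also hold for the cost $\mu\{t:u(t)\ne0\}$. Put $|u|_\infty=\max_j|u^j|$. Lyapunov's theorem, with $\alpha=|u|_\infty$ and $f=(e^{-At}Bu/|u|_\infty,1)$ on $\{u\ne0\}$, shows that optimal controls exist and minimize $\int|u|_\infty dt$. Steps 1 and 2 of Theorem 2.1 apply to this cost. They give (6) and show that $u_T=0$ wherever $\sum_j|\sigma_j|<1$. The proofs above are then unchanged.

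### C. Turnpike analysis along the center subspace

By Theorem 4.4(iii), the origin is not a robust turnpike when $A$ has imaginary eigenvalues. For nonsingular $A$ its role is taken by $\mathscr L^0$. Let $\pm i\omega_1,\dots,\pm i\omega_d$, with $\omega_l>0$, be the distinct imaginary eigenvalues.

**Theorem 4.5.** *Suppose that $A$ is nonsingular.*

*(i) Let $\mathscr K\subset\mathscr C\times\mathscr R$ be compact. For all large $T$ and all pairs in $\mathscr K$, the maximum hands-off control is unique and*
$$w_T(t)+|(I-P_0)x_T(t)|\le K\big[e^{-at}+e^{-a(T-t)}+T^{-\gamma}\big]\quad\text{for }t\in[0,T].$$

*(ii) If $x_0\in\mathscr L^{0-}$ and $x_f\in\mathscr L^{0+}$, then $w_T\le KT^{-\gamma}$ on $[0,T]$ for all large $T$. Such a pair has the turnpike property if and only if $P_0x_0=P_0x_f=0$.*

Part (ii) decides the turnpike property for all systems and endpoints covered by the existence theorem [6, Theorem 3.1].

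*Proof.* (Step 1) All costates are regular, which gives uniqueness. Put $v=\mathrm{dz}(\sigma^{\rm c})$. By (6), (8) and Theorem 2.1,
$$\int_{[t,t+1]\cap[0,T]}|u_T-v|\,ds\le Ke_T(t),\qquad\|v\|_{L^1(0,T)}\le K.\tag{15}$$
We claim that, for every unit interval $J\subset[0,T]$,
$$\int_J|v|\,dt\le KT^{-1/(n(d+1))}.\tag{16}$$
The reason is that a long pulse would recur too often to respect the bound on $\|v\|_{L^1}$.

If $d=0$ then $v=0$. Otherwise write
$$\sigma_j^{\rm c}(t)=\operatorname{Re}\sum_lQ_l(t/T)e^{i\omega_lt},$$
with polynomials $Q_l$ of degree less than $n$. Each spectral component of $p_T$ is bounded by $K$ on $[0,T]$. Hence $|Q_l|\le K$ on $[0,1]$, and then also $|Q_l'|\le K$ there. For $t,t+s\in[0,T]$ we obtain
$$|\sigma_j^{\rm c}(t+s)-\sigma_j^{\rm c}(t)|\le K_1\big(|s|/T+\max_l\langle\omega_ls\rangle\big),$$
with $K_1$ independent of $T$ and of the pair in $\mathscr K$.

Suppose that $\beta:=\int_J|v^j|\,dt>0$. By (7), there is $t_1\in J$ with $|\sigma_j^{\rm c}(t_1)|>1+c\beta^n$, where $c>0$ is a constant that we may take to be at most $K_1$. Put $r=c\beta^n/(2K_1)\le1/2$. Then $|\sigma_j^{\rm c}(t_1\pm s)|>1$ whenever $0\le s\le rT$ and $\langle\omega_ls\rangle\le r$ for all $l$. Here the sign is $+$ if $t_1\le T/2$ and $-$ otherwise. Proposition 4.2 yields
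$$K\ge\|v\|_{L^1}\ge\tfrac12\,8^{-d}r^{d+1}T.$$
This proves (16). Part (i) follows from (15), (16) and (2).

(Step 2) Let $P_+x_0=P_-x_f=0$. Applying (4) to the costate $(I-P_0^\top)p_T$ gives
$$\int_0^T(\sigma^{\rm h})^\top u_T\,dt=p_T(0)^\top e^{-AT}P_+x_f-p_T(T)^\top e^{AT}P_-x_0=O(e^{-aT}).$$
By (6) and (16), $\int_0^T(\sigma^{\rm h})^\top v\,dt=O(T^{-\gamma})$. Since dz is monotone, $\sigma_j^{\rm h}(u_T^j-v^j)\ge0$. Therefore
$$\sum_j\int_0^T|\sigma_j^{\rm h}|\,|u_T^j-v^j|\,dt\le KT^{-\gamma}.$$

At times when $u_T^j\ne v^j$ and $|\sigma_j^{\rm h}|\le\delta$, we have
$$\big||\sigma_j^{\rm c}(t)|-1\big|\le|\sigma_j^{\rm h}(t)|\le(K\delta e_T(t))^{1/2}.$$
Summing (7) over unit intervals shows that these times have measure at most $K\delta^{1/(2n)}$. Thus $\|u_T-v\|_{L^1}\le K\delta^{1/(2n)}+KT^{-\gamma}/\delta$. Taking $\delta=T^{-\gamma/2}$ and then decreasing $\gamma$, we get
$$\|u_T-v\|_{L^1(0,T)}\le KT^{-\gamma}.\tag{17}$$

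Together with (16), this gives $w_T\le KT^{-\gamma}$. Consequently $x_T(t)\to e^{At}x_0$ and $x_T(T-t)\to e^{-At}x_f$, locally uniformly in $t\ge0$. By (F2), the turnpike property forces $x_0\in\mathscr L^-$ and $x_f\in\mathscr L^+$. The converse is Theorem 4.4(i). ∎

**Remark 4.2.**

1. Part (i) can fail for singular $A$. Let $A=\operatorname{diag}(-1,0,1)$ and $B=(1,1,1)^\top$. The switching function $1+[\cosh\frac12-\cosh(t-\frac T2)]/\cosh\frac T2$ produces a single pulse of length $1$ centered at $T/2$. By (5), this is the unique optimal control from $(0,0,-\epsilon)^\top$ to $(\epsilon,1,0)^\top$, where $\epsilon=2e^{-T/2}\sinh\frac12$. For large $T$ these pairs stay in a compact subset of $\mathscr C\times\mathscr R$.
2. If $A$ is nonsingular and has a non-semisimple imaginary eigenvalue, then $e^{At}x_0$ is unbounded for some $x_0\in\mathscr L^0$. With $x_f=0$, Step 2 shows that $\max|x_T|\to\infty$. This is why Assumption 2 is imposed below.

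### D. An arithmetic condition for uniform drift

Let Assumption 2 hold with $d\ge1$. We say that the system has *uniform drift* if, for every compact $\mathscr K\subset\mathscr C\times\mathscr R$, there are $K$, $a$ and a function $\delta(T)\to0$ with the following property. For all large $T$ and all pairs in $\mathscr K$, there exist $\xi_0,\xi_f\in\mathscr L^0$ such that
$$\Big|x_T(t)-\Big(1-\frac tT\Big)e^{At}\xi_0-\frac tT\,e^{A(t-T)}\xi_f\Big|\le Ke_T(t)+\delta(T)\quad\text{for }t\in[0,T].\tag{18}$$
The turnpike is then a linear interpolation between two free oscillations.

For $k\in\mathbb Z^d$ put $\bar k_l=\max(1,|k_l|)$ and $\Pi(k)=\bar k_1\cdots\bar k_d$. The relevant condition on $\omega=(\omega_1,\dots,\omega_d)^\top$ is
$$|k^\top\omega|\,\Pi(k)\to\infty\quad\text{as }|k|\to\infty,\ k\in\mathbb Z^d.\tag{D}$$
It implies that the $\omega_l$ are rationally independent. It holds for almost every $\omega$, by the Borel–Cantelli lemma. Indeed, in a bounded region the set $\{\omega:|k^\top\omega|\Pi(k)\le C\}$ has measure $O(\Pi(k)^{-1-1/d})$, which is summable in $k$. For $d=2$, (D) says that $N^2\operatorname{dist}(N\omega_2/\omega_1,\mathbb Z)\to\infty$ as the integer $N\to\infty$. It fails when the ratio is a Liouville number.

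We need an equidistribution statement for targets that shrink with $T$, possibly at different rates in different directions. The proof uses the standard device of test functions with compactly supported Fourier transform.

**Proposition 4.6.** *Assume (D). Let $T\to\infty$ along a sequence, and let $\rho_l\ge0$, $\phi_l\in\mathbb R$ and $\epsilon>0$ depend on $T$ in any way. Put*
$$E=\Big\{t\in[0,T]:\sum_l\rho_l\big(1-\cos(\omega_lt-\phi_l)\big)<\epsilon\Big\},\qquad G(t)=\int_{E\cap[0,t]}e^{i\omega_1s}\,ds.$$
*If $\mu(E)$ is bounded, then $\max_{[0,T]}|G(t)-(t/T)G(T)|\to0$. The same holds with any $\omega_l$ in place of $\omega_1$ in $G$.*

*Proof.* Put $r_l=\min(1,\sqrt{\epsilon/\rho_l})$, with $r_l=1$ if $\rho_l=0$, and $W=Tr_1\cdots r_d$. It suffices to prove the claim along a subsequence of any given subsequence. We may thus assume either that $W\ge\kappa>0$ or that $W\to0$.

(Step 1) Suppose that $W\ge\kappa$. Define a positive measure on $\mathbb R\times\mathbb R^d$ by
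$$\nu_T(f)=\frac{(2\pi)^d}{W}\int_{\mathbb R}\sum_{N\in\mathbb Z^d}f\Big(\frac tT,\Big(\frac{\omega_lt-\phi_l+2\pi N_l}{r_l}\Big)_{l=1}^d\Big)dt.$$
Let $f$ be a Schwartz function whose Fourier transform $\hat f(\eta)=\int f(y)e^{-i\eta^\top y}dy$ is supported in $[-R,R]^{1+d}$, with $R\ge1$. Poisson summation gives
$$\nu_T(f)=\sum_{k\in\mathbb Z^d}e^{-ik^\top\phi}\,\hat f(-Tk^\top\omega,\ r_1k_1,\dots,r_dk_d).$$
A nonzero term requires $|k^\top\omega|\le R/T$ and $\bar k_l\le R/r_l$, and hence $|k^\top\omega|\Pi(k)\le R^{d+1}/\kappa$. By (D), this confines $k$ to a fixed finite set. For large $T$, only $k=0$ in that set satisfies $|k^\top\omega|\le R/T$. Thus $\nu_T(f)=\int f$ for all large $T$.

Let $\Omega=[-\pi,\pi)^d$. Choose a Schwartz function $g\ge0$, with $\hat g$ compactly supported, that is positive on $[0,1]\times\overline\Omega$. Apply the above to $f(y)=g(y)e^{i\eta^\top y}$ for each $\eta$. By Lévy's continuity theorem, $g\nu_T$ converges weakly to $g\,dy$. Consequently
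$$\nu_T(f)\to\int f\tag{19}$$
for every bounded Borel function $f$ that is continuous a.e. and vanishes outside $[0,1]\times\overline\Omega$.

(Step 2) Put $\Phi_T(z)=\sum_l(\rho_l/\epsilon)(1-\cos r_lz_l)$. For $t\in[0,T]$, define $z$ by $r_lz_l\equiv\omega_lt-\phi_l\pmod{2\pi}$ and $-\pi\le r_lz_l<\pi$. Then $t\in E$ if and only if $\Phi_T(z)<1$.

In that case $z\in\Omega$. This is clear for the coordinates with $r_l=1$. For the others, $\rho_l/\epsilon=r_l^{-2}$, and we use $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. Also, at most one $N$ in the definition of $\nu_T$ gives a point of $\Omega$. Hence, for $s\in[0,1]$ and $D_T=\Omega\cap\{\Phi_T<1\}$,
$$\mu(E\cap[0,sT])=\frac{W}{(2\pi)^d}\,\nu_T([0,s]\times D_T),\qquad G(sT)=\frac{We^{i\phi_1}}{(2\pi)^d}\int_{[0,s]\times D_T}e^{ir_1z_1}d\nu_T.$$

The numbers $r_l$ and $\rho_lr_l^2/\epsilon$ lie in $[0,1]$, so we may assume that they converge. Let $r_1^*$ be the limit of $r_1$. Then $\Phi_T$ converges uniformly on $\overline\Omega$ to an analytic function $\Phi$ with $\Phi(0)=0$. The nonzero level sets of $\Phi$ are null, and $D=\Omega\cap\{\Phi<1\}$ has positive volume.

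For small $\beta>0$ and large $T$, the sets $D_T$ and $D$ differ only inside $\Omega\cap\{|\Phi-1|\le\beta\}$. Applying (19) and letting $\beta\to0$, we obtain
$$\frac{(2\pi)^d}{W}\,\mu(E\cap[0,sT])\to s\operatorname{vol}D,\qquad\frac{(2\pi)^d}{We^{i\phi_1}}\,G(sT)\to s\int_De^{ir_1^*z_1}dz.\tag{20}$$
The first limit is uniform in $s$ by monotonicity. So is the second, because $|G(s'T)-G(sT)|\le\mu(E\cap[sT,s'T])$ for $s\le s'$. Since $\mu(E)$ is bounded, the first limit shows that $W$ is bounded. The second then proves the claim.

(Step 3) Suppose that $W\to0$, and fix $\kappa>0$. As a function of $\epsilon$, $W$ is continuous and nondecreasing, and it equals $T$ for large $\epsilon$. Increase $\epsilon$ until $W=\kappa$; this enlarges $E$. The proof of (20) did not use the bound on $\mu(E)$, and $\operatorname{vol}D\le(2\pi)^d$. Hence $\limsup\mu(E)\le\kappa$. Since $\kappa$ is arbitrary, $\max|G|\le\mu(E)\to0$. ∎

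**Theorem 4.7.** *Let Assumption 2 hold with $d\ge1$.*

*(i) If all ratios $\omega_l/\omega_1$ are rational, the system has uniform drift with $\delta(T)=K/T$.*

*(ii) If (D) holds, the system has uniform drift.*

*(iii) If $m=1$ and the $\omega_l$ are rationally independent, the system has uniform drift if and only if (D) holds.*

*In cases (i) and (ii), if $x_0\in\mathscr L^{0-}$ and $x_f\in\mathscr L^{0+}$, then as $T\to\infty$, uniformly on $[0,T]$,*
$$x_T(t)=e^{At}P_-x_0+e^{A(t-T)}P_+x_f+\Big(1-\frac tT\Big)e^{At}P_0x_0+\frac tT\,e^{A(t-T)}P_0x_f+o(1).\tag{21}$$

*Proof.* (Step 1) Under Assumption 2, $e^{At}P_0$ is bounded on $\mathbb R$. With $v=\mathrm{dz}(\sigma^{\rm c})$, put
$$Y(t)=\int_0^te^{-As}P_0Bv\,ds,\qquad Z(t)=\int_0^te^{-As}P_0B(u_T-v)\,ds,$$
$$\Delta=\max_{[0,T]}\Big|Y(t)-\frac tTY(T)\Big|+\max_{0\le t\le T-1}\int_t^{t+1}|v|\,ds.$$
By (3), $e^{-At}P_0x_T=P_0x_0+Y+Z$. By (15), $|Z(t)-Z(T/2)|\le Ke_T(t)$. By (2) and (15), $|(I-P_0)x_T|\le K(e_T+\Delta)$. Therefore (18) holds with $K\Delta$ in place of $\delta(T)$, for
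$$\xi_0=P_0x_0+Z(T/2),\qquad\xi_f=e^{AT}(\xi_0+Y(T)).$$

If $x_0\in\mathscr L^{0-}$ and $x_f\in\mathscr L^{0+}$, then $|Z|\le KT^{-\gamma}$ by (17). So $e^{-At}P_0x_T(t)$ is within $\Delta+KT^{-\gamma}$ of the affine interpolation of its end values. By Theorem 4.5(ii), the right side of (2) is at most $KT^{-\gamma}$. Thus the error in (21) is at most $K(\Delta+T^{-\gamma})$.

(Step 2) We estimate $\Delta$. In case (i), $v$ and $e^{-As}P_0$ have a common period $\theta$ that depends only on $A$. By (15), the integral of $|v|$ over a period is at most $K/T$. Hence $Y(t)=(t/\theta)Y(\theta)+O(1/T)$, and $\Delta\le K/T$.

In case (ii), take any sequence $T\to\infty$ and any sequence of pairs in $\mathscr K$. For each $j$ and each sign, write $\pm\sigma_j^{\rm c}(t)=\sum_l\rho_l\cos(\omega_lt-\phi_l)$ with $\rho_l\ge0$. The set $\{t\in[0,T]:\pm\sigma_j^{\rm c}>1\}$ is either empty or a set $E$ of Proposition 4.6, with $\epsilon=\sum_l\rho_l-1$. Its measure is bounded by (15). The entries of $Y$ are fixed linear combinations of the corresponding functions $G$ and their conjugates. Proposition 4.6 and (16) give $\Delta\to0$. The sequences were arbitrary, so the convergence is uniform on $\mathscr K$. This proves (i), (ii) and (21).

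(Step 3) It remains to prove necessity in (iii). Suppose that (D) fails. There are $C>0$ and a sequence of vectors $k$ with $|k|\to\infty$ and $0<|k^\top\omega|\Pi(k)\le C$. We construct optimal controls that act only during the first quarter of the horizon. Put
$$T=\frac2{|k^\top\omega|}\ge\frac{2\Pi(k)}C,\qquad\sigma(t)=\frac{\sum_l\bar k_l^2\cos\omega_lt}{\sum_l\bar k_l^2-\epsilon},\qquad0<\epsilon\le\epsilon_0:=\frac1{2\pi^2d^2}.$$
Then $T\to\infty$ and $\max|\sigma|\to1$.

The costates with values in the range of $P_0^\top$ form a space of dimension at least $2d$. By controllability, $p\mapsto B^\top p$ maps it injectively into the $2d$-dimensional span of the functions $\cos\omega_lt$ and $\sin\omega_lt$. So $\sigma=B^\top p$ for such a costate $p$, and $p$ is bounded independently of $k$, $\epsilon$ and $t$. Let $u=\mathrm{dz}(\sigma)$.

We have $\pm\sigma(t)>1$ exactly when $\sum_l\bar k_l^2(1\mp\cos\omega_lt)<\epsilon$. In either case $\operatorname{dist}(\omega_lt,\pi\mathbb Z)\le\pi\sqrt{\epsilon/2}/\bar k_l$ for every $l$, and hence
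$$\operatorname{dist}(2t/T,\pi\mathbb Z)=\operatorname{dist}(k^\top\omega\,t,\pi\mathbb Z)\le d\pi\sqrt{\epsilon_0/2}=\tfrac12.$$
Therefore $u=0$ a.e. on $[T/4,T]$.

For $\epsilon=\epsilon_0$, we have $\sigma(t)>1$ whenever $\langle\omega_lt\rangle\le\sqrt{\epsilon_0/d}/\bar k_l$ for all $l$. Since $T/\Pi(k)\ge2/C$, Proposition 4.2 gives $\|u\|_{L^1(0,T)}\ge c_0>0$, independently of $k$. The level sets of a nonconstant analytic function are null, so this norm is continuous in $\epsilon$ and tends to $0$ with $\epsilon$. For any fixed $\kappa\in(0,c_0]$ we can therefore choose $\epsilon$, depending on $k$, so that $\|u\|_{L^1(0,T)}=\kappa$.

(Step 4) Let $x$ be the trajectory of $u$ with $(P_-+P_0)x(0)=0$ and $P_+x(T)=0$. By (2) and (3), $|x|\le K\kappa$, with $K$ depending only on $A,B$. Fix $\kappa$ so small that the endpoints lie in a fixed closed ball $\mathscr K\subset\mathscr C\times\mathscr R$. By (5) and Proposition 3.1, $u$ is the maximum hands-off control for these endpoints.

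Consider
$$\psi(t)=p(t)^\top x(t)=\int_0^t\sigma u\,ds.$$
This function is constant on $[T/4,T]$, with value at least $\kappa$. Suppose that (18) holds. Since $p(t)^\top e^{At}$ is constant, $\psi$ is within $K(e_T(t)+\delta(T))$ of an affine function. Evaluation at $T/3$ and $2T/3$ shows that this affine function equals $\psi(T)+o(1)$ uniformly on $[0,T]$. Hence, for each fixed $t$,
$$\liminf\psi(t)\ge\kappa-Ke^{-at}$$
along the sequence. On the other hand, $\max|\sigma|\to1$ and (7) imply that $\psi(t)\to0$ for each fixed $t$. For large $t$ this is a contradiction. ∎

## V. Examples

The following examples are computed in closed form.

**Example 1.** The system simulated in [6] has
$$A=\begin{bmatrix}1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.$$
In the coordinates $z_+=(2x_1+x_2)/3$ and $z_-=x_2$, it reads $\dot z_\pm=\pm z_\pm+u$. The theorem of [6] requires $z_+(0)=z_-(T)=0$. By Theorem 4.4, (14) holds if and only if $|z_+(0)|<1$ and $|z_-(T)|<1$.

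The control $u_{\rm in}$ is one initial pulse of sign $-\operatorname{sgn}z_+(0)$ and length $-\ln(1-|z_+(0)|)$. The control $u_{\rm out}$ is one final pulse of sign $\operatorname{sgn}z_-(T)$ and length $-\ln(1-|z_-(T)|)$. By (10), these two pulses approximate $u_T$ with an exponentially small error in $L^1$.

**Example 2.** Consider $\dot z=z+u$, $\dot y=iy+u$, with $z\in\mathbb R$ and $y\in\mathbb C$. Here $U(q)=\{y=0\}$ for all $q\in\Gamma$. By Theorem 4.3 and (9), the turnpike property holds exactly when $y(T)=0$ and
$$(z(0),y(0))=-\int_0^\infty(e^{-t},e^{-it})\,\mathrm{dz}\big(\rho\cos(t-\phi)+\zeta e^{-t}\big)\,dt$$
for some $\rho\in[0,1]$ and $\phi,\zeta\in\mathbb R$.

For $\rho=\zeta=1$ and $\phi=0$, the control $u_{\rm in}$ has a pulse around every positive multiple of $2\pi$. By (10), there is no $t_*$ such that $u_T$ vanishes on $[t_*,T-t_*]$ for all large $T$. Thus (b) holds but (14) does not.

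**Example 3.** Consider the oscillator $\dot y=iy+u$, with $y(0)=0$, $y(T)=1$ and $T=2\pi N$. The maximum hands-off control is $\mathrm{dz}(\cos t/\cos h)$, where $4N\sin h=1$ and $0<h<\pi/2$. The amplitude $e^{-it}y(t)$ is constant between pulses. It increases by $\pi/T$ during each complete pulse, which lasts a time $2h=O(1/T)$. Hence $y(t)=(t/T)e^{it}+O(1/T)$, in agreement with (21). No affine function approximates this staircase to order $o(1/T)$ near $T/2$, so the rate in Theorem 4.7(i) is optimal.

## VI. Conclusions

We studied the two-point maximum hands-off problem for controllable linear systems. When the eigenvalues on the imaginary axis are nonzero and semisimple, the turnpike property is equivalent to a matching condition between entering and leaving extremals. The condition remains sufficient for every system matrix, and it reduces the design to two half-line problems with an exponentially small error.

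For nonsingular matrices and endpoints in $\mathscr C\times\mathscr R$, the center subspace serves as a turnpike. In the semisimple case with one input and rationally independent frequencies, uniform drift along it is equivalent to (D).

Two cases are not settled here. One is a necessary and sufficient condition on general endpoints when $A$ is singular or has a non-semisimple imaginary eigenvalue. The other is uniform drift for frequencies that are rationally dependent without being commensurate.
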